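# Reverse Causal Inference for Individual Units on Panel Data: Sharp Guarantees and an Almost Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a unit in a panel shows an anomaly, which of its covariates, had it been different, would have prevented it? We determine what data can say about this question for binary series with arbitrary temporal dependence. If the data prove that a cause exists with some probability, then a rule that scans the series once and names a single time point is provably right with the same probability. Hindsight and longer lists add nothing, even under unmeasured confounding. Under sequential ignorability, the best rule solves a history-dependent optimal stopping problem. We solve every such problem to accuracy $\eta$ from forward simulation alone, at cost $\mathrm{poly}(T)\,(1/\eta)^{O(\log\log(1/\eta))}$ for horizon $T$. The earlier general bounds known to us are exponential in $T$ or in a power of $1/\eta$. Both results extend to causes consisting of several covariates.

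## 1 Introduction

Forward causal inference measures the effect of a specified intervention. Reverse causal inference starts from an outcome and asks what produced it [Gelman and Imbens, 2013, Dawid et al., 2016]. Zhang et al. [2022] formalized the reverse question for panel data. Their Problem 3.1 asks for the time points at which changing a covariate changes the outcome. They propose a one-pass algorithm, driven by forward impulse effects, for the surrogate task of finding a high-risk covariate path. They leave the recovery of the causes themselves open.

Two obstacles stand in the way. Whether a covariate caused a unit's anomaly depends on the joint law of outcomes that are never observed together. Moreover, the number of histories grows exponentially with the horizon. We address both obstacles without monotonicity, Markov or factor assumptions.

**Contributions.**

1. We characterize the identified set for the law of a unit's causes (Theorem 3.2). We also bound sharply the size of the smallest change that averts the anomaly (Theorem 3.3).
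2. We prove that naming a cause in one pass has the same guarantee as asserting that a cause exists (Theorem 3.4).
3. We give an almost polynomial algorithm for general optimal stopping (Theorem 4.1), which is the main technical result. It yields a near-optimal attribution rule from any accurate forecasting model (Theorem 4.2 and Proposition 4.3).

### 1.1 Related Work

**Causes of effects.** Tian and Pearl [2000] give sharp bounds for one binary treatment, and Dawid et al. [2024] treat chains of mediators. Lu et al. [2023] identify attribution among several causes under monotonicity. The linear programs of Balke and Pearl [1994] would have doubly exponential size here. For sequential decisions, Tsirtsis et al. [2021] find small counterfactual changes within one chosen structural model, and Haugh and Singal [2023] bound counterfactuals numerically. Alvarez and Ferrando [2026] give sharp bounds for the forward problem of evaluating dynamic regimes.

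**Couplings.** The closest result to Section 3 comes from cryptography. Lanzenberger and Maurer [2020] show that the best probability of winning a random game equals the least probability, over equivalent representations, that the game is winnable. For a single budget $k$, our Lemma A.1 is an instance of their theorem. We use Fréchet's quantile coupling to treat all budgets at once.

**Optimal stopping by simulation.** Nested simulation costs exponentially in $T$ [Broadie and Glasserman, 1997]. Goldberg and Chen [2018] obtained cost $\exp(O(\eta^{-2}))\,T^{O(1/\eta)}$ by viewing the dual problem as a flow on the history tree. Later gradient methods for related packing problems improve the dependence on $T$, but remain exponential in a power of $1/\eta$ [Cetin et al., 2025]. Our certificates are the dual martingales of Rogers [2002] and Haugh and Kogan [2004]. Iterative improvement of such martingales appears in Chen and Glasserman [2007] and in Goldberg and Chen. The new ingredient is a step that nearly squares the error.

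## 2 Preliminaries and Setup

### 2.1 Background and Notations

A unit has binary covariates $X=(X_1,\dots,X_T)$, with $T\ge2$, followed by a binary outcome $Y$. The value $Y=1$ is an anomaly. Multivariate series and earlier outcomes are included by listing all variables in temporal order.

A *path* is a binary string $h$ of length $|h|\le T$. We write $ha$ for concatenation and $h'$ for $h$ with its last entry flipped. A fixed set $\mathcal E$ of nonempty paths specifies the allowed interventions: the last entry of $h$ may be flipped if $h\in\mathcal E$. For example, $\mathcal E$ may allow only changes from 1 to 0, and only at times that carry a manipulable covariate.

### 2.2 Response Tables and Plans

A unit is described by its *response table* $R=(R_h)_{|h|\le T}$. The bit $R_h$ is the natural value of the next variable when the past is set to $h$. Thus $X_{t+1}=R_{X_{1:t}}$ and $Y=R_X$. A *model* $Q$ is a law for $R$.

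For a complete path $x$, write $R^x=(R_\emptyset,R_{x_{1:1}},\dots,R_x)$. Two models are *equivalent* if they give $R^x$ the same law for each $x$.

A *plan* $\pi$ proceeds in time order. It sees each natural value and, where $\mathcal E$ allows, decides whether to flip it. It may use the past and private randomness. Let $Y^\pi$ be the resulting outcome, and let $\Pi_k$ be the set of plans making at most $k$ flips. Any transcript of a plan is an event about a single $R^x$. Hence no plan can distinguish equivalent models.

**Assumption 2.1** (Sequential ignorability). *For every complete path $x$, the entries of $R^x$ are independent.*

This is the standard single-world assumption [Robins, 1986, Richardson and Robins, 2013]. Under it, $p(h):=Q(R_h=1)$ is the observable probability that the variable following $h$ equals 1, whenever $h$ has positive probability. We treat $p$ as given until Proposition 4.3.

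Write $p(1|h)=p(h)$ and $p(0|h)=1-p(h)$. Let $P$ be the resulting law of $(X,Y)$, and let $\mu(h)$ be the probability of an anomaly when the process is run from $h$. The models satisfying Assumption 2.1 with this $p$ form an equivalence class $\mathcal M(p)$.

**Remark.** After a flip, later covariates take their natural course, as in the impulse estimand of Zhang et al. [2022, Section 4.1]. Holding them at their observed values gives a different estimand, which we do not study.

## 3 The Unit-Level Reverse Causal Inference Problem

### 3.1 Problem Formulation via But-For Causes

Let $Y^t$ be the outcome when only time $t$ is flipped. The unit's set of *but-for causes* is
$$\Omega=\{t:\ X_{1:t}\in\mathcal E,\ Y=1,\ Y^t=0\}.$$
Let $D$ be the least number of allowed flips that leads to outcome 0 when the whole table is known. Set $D=\infty$ if no choice does. Then $D=0$ exactly when $Y=0$, and $D=1$ exactly when $\Omega\neq\emptyset$.

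**Problem 3.1.** Determine what the data imply about $\Omega$ and $D$. Find a rule that names a cause with the largest probability that can be guaranteed over all compatible models.

Our probabilities include the event $Y=1$. Dividing by $P(Y=1)$ gives the corresponding fractions of anomalous units.

**Theorem 3.2** (Identified set). *A law for $(X,Y,Y^1,\dots,Y^T)$ is induced by a model in $\mathcal M(p)$ if and only if $(X,Y)\sim P$ and*
$$\mathbb E[Y^t\mid X_{1:t}]=\mu(X_{1:t}'),\qquad t=1,\dots,T.\tag{1}$$

So the impulse effects $\mu(h)-\mu(h')$ are the only constraints that the data place on a unit's causes. Proofs not given in the text are in the Appendix.

### 3.2 Optimality of One-Pass Attribution

Set $v_{-1}=w_{-1}=1$. For $k\ge0$, set $v_k(x)=w_k(x)=p(x)$ on complete paths. For $|h|<T$, define
$$
\begin{aligned}
v_k(h)&=\sum_{a\in\{0,1\}}p(a|h)\min\{v_k(ha),\,v_{k-1}((ha)')\},\\
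w_k(h)&=\sum_{a\in\{0,1\}}p(a|h)\big(w_k(ha)+w_{k-1}((ha)')-1\big)_+ ,
\end{aligned}\tag{2}
$$
where the term with index $k-1$ is replaced by 1 if $ha\notin\mathcal E$. Then $v_0=w_0=\mu$. By backward induction, $v_k(\emptyset)$ is the least anomaly risk of a plan in $\Pi_k$. Put
$$\alpha_k=\mu(\emptyset)-v_k(\emptyset).$$

**Theorem 3.3** (Sharp bounds). *Every $Q\in\mathcal M(p)$ satisfies $w_k(\emptyset)\le Q(D>k)\le v_k(\emptyset)$. Each bound is attained for all $k$ simultaneously by one model. In these two models, every $R_h$ is independent of the entire table strictly below $h$. The identified set for $Q(1\le D\le k)$ is the interval $[\alpha_k,\ \mu(\emptyset)-w_k(\emptyset)]$.*

The next theorem does not require ignorability.

**Theorem 3.4** (A cause that provably exists can be named). *Let $\mathcal M$ be any nonempty compact convex set of models that is closed under equivalence. For every $k$,*
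$$\min_{Q\in\mathcal M}Q(1\le D\le k)=\max_{\pi\in\Pi_k}\ \min_{Q\in\mathcal M}Q(Y=1,\ Y^\pi=0).\tag{3}$$
*For $\mathcal M=\mathcal M(p)$, both sides equal $\alpha_k$.*

*Proof.* Put $g(\pi,Q)=Q(Y=1)-Q(Y^\pi=1)$. For $\pi\in\Pi_k$,
$$g(\pi,Q)\le Q(Y=1,Y^\pi=0)\le Q(1\le D\le k).\tag{4}$$
By Lemma A.1, each $Q$ has an equivalent $Q^*$ with $Q^*(1\le D\le k)=\max_\pi g(\pi,Q)$. So the left side of (3) is at most $\min_Q\max_\pi g$. Plans are mixtures of finitely many deterministic plans, and $g$ is bilinear. The minimax theorem gives $\min_Q\max_\pi g=\max_\pi\min_Q g$, and (4) finishes the proof. □

For $k=1$, a plan is a randomized stopping time of the *observed* series, so it can be applied to records without intervening. A competing rule might read the whole record and return a list of any length. Its list can contain a cause only if $D=1$, so its guarantee is no better. For $k>1$, a plan names a first time point together with instructions for the later flips.

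The theorem covers unmeasured confounding. For instance, $\mathcal M$ may consist of all models matching an observational law and the results of any collection of experiments. With $T=1$ and $\mathcal E=\{1\}$, this recovers the lower bound of Tian and Pearl [2000] on the probability of necessity.

## 4 Estimation via Forward Simulation

Recursion (2) visits every path. We now assume only a sampler that draws the next variable after a given history. Cost counts sampler calls, random draws and real arithmetic operations.

### 4.1 The Optimal Stopping Estimand

A *stopping problem* of horizon $n$ is a process $S_0,\dots,S_n$ in which each state records the earlier ones, together with costs $z_t=z(S_t)\in[0,1]$. The state spaces and transition laws are arbitrary. One sampler call draws $S_{t+1}$ and its cost given $S_t$. The optimal expected cost from $S_t$ is $U_t$, where
$$U_n=z_n,\qquad U_t=\min\{z_t,\ \mathbb E[U_{t+1}\mid S_t]\}.$$

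**Theorem 4.1** (Optimal stopping in almost polynomial time). *For $0<\eta\le1/20$ and $0<\rho<1$, the value $U_0$ of any stopping problem can be estimated within $\eta$, with probability at least $1-\rho$, at cost*
$$(n+1)^2\,\log(2/\rho)\,(1/\eta)^{O(\log\log(1/\eta))}.$$
*The implied constant is absolute.*

The proof uses a solver of accuracy $\delta$ twice. The first use produces a martingale. After subtracting it, the costs can be clipped to an interval of length $O(\delta\log(1/\delta))$ with little loss. The second use solves the rescaled problem, leaving error $O(\delta^2\log(1/\delta))$. A separate step reduces the horizon to $\mathrm{poly}(1/\delta)$, so that powers of $n$ do not accumulate.

### 4.2 A One-Pass Meta Algorithm

Fix $k\ge1$ and $\eta\in(0,1]$. Put $\gamma=\eta/(20k^2)$ and $\beta=(2k+1)\gamma$. From Theorem 4.1, Appendix A.4 builds estimators $\hat v_j(h)\in[0,1]$ such that, for every $h$ and $j\le k$,
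$$\mathbb P\big(|\hat v_j(h)-v_j(h)|>(2j+1)\gamma\big)\le\gamma/T.\tag{5}$$

**Algorithm 1.** Start with $h=\emptyset$ and budget $j=k$. For $t=1,\dots,T$:

1. Append the next natural value to $h$.
2. If $j\ge1$ and $h\in\mathcal E$, draw fresh estimates $\hat v_{j-1}(h')$ and $\hat v_j(h)$. Otherwise go to the next $t$.
3. If $\hat v_{j-1}(h')\le\hat v_j(h)+2\beta$, name time $t$, replace $h$ by $h'$, and decrease $j$ by one.

**Theorem 4.2** (Near-optimal attribution). *Algorithm 1 is a plan $\pi\in\Pi_k$ with*
$$Q(Y=1,\ Y^\pi=0)\ge\alpha_k-\eta\qquad\text{for every }Q\in\mathcal M(p).$$
*Its cost is at most $(T\log 2T)^{2k+2}(1/\gamma)^{O(k\log\log(1/\gamma))}$. At the same cost, $\alpha_k$ can be estimated within $\eta$ with probability at least $1-\eta$.*

**Remark.** The dependence on $\eta$ matters for rare anomalies, since $\eta$ must be smaller than $P(Y=1)$. The exponent of $T$ must grow linearly with $k$. Indeed, let every natural covariate value be 0, allow all flips, and let $Y=0$ on only one hidden path with $k$ ones. Finding that path takes $\Omega\big(\binom Tk\big)$ sampler calls.

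In practice the sampler is a forecasting model fitted to the observational panel. Under overlap, its error is amplified only polynomially in $T$ for fixed $k$.

**Proposition 4.3** (Fitted samplers). *Suppose $\varepsilon\le p(h)\le1-\varepsilon$ for $|h|<T$. Run Algorithm 1 with a fitted kernel $\hat p$, whose law for $(X,Y)$ is $\hat P$. Then for every $Q\in\mathcal M(p)$,*
$$Q(Y=1,\ Y^\pi=0)\ \ge\ \alpha_k-\eta-(1+T/\varepsilon)^k\sqrt{2(T+1)\,\mathrm{KL}(P\|\hat P)}.$$

## 5 Illustrative Examples

**Naming the largest impulse can fail almost always.** Let $T=2n$, and fix $2z\ge z_1>\dots>z_n\ge z$ for a small $z>0$. Odd-time covariates naturally equal 1. Even-time covariates independently equal 0 with probability $z$. An odd time may be flipped if all earlier even-time values are 1. Without flips $Y=1$, while a first flip at time $2j-1$ gives risk $z_j$.

The largest impulse occurs at the last eligible time, and it is at least $1-2z$. Since $z_j\ge z$, condition (1) allows $Y^{2j-1}=1$ whenever $X_{2j}=0$. In such a model, the largest impulse marks a cause with probability at most $(1-z)^{n-1}$, which tends to 0. Naming time 1 is right with probability at least $1-2z$ in every model.

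**Closure under equivalence is needed.** Let $X_1,X_2,X_3$ be fair coins, with only time 1 eligible. Let $Y=X_2$ if $X_1=1$, and $Y=X_3$ otherwise. No plan changes the risk, so $\alpha_1=0$. Now suppose that the layers $(R_h)_{|h|=t}$ are independent across $t$. Then $Y$ and $Y^1$ are independent, and $Q(D=1)=1/4$. Such an assumption can therefore raise the bound above $\alpha_1$, although no experiment can distinguish this model from one attaining $\alpha_1$.

## 6 Concluding Remarks and Broader Impacts

The fraction of anomalies that can provably be attributed to at most $k$ covariates equals the net fraction that a forward plan with $k$ flips can provably prevent. Under ignorability and for fixed $k$, a nearly optimal plan can be computed in almost polynomial time.

The guarantees are averages over units. They are not posterior probabilities for a single record, and the first example shows that reading them this way can assign blame wrongly. Our constants are large, and we make no claim of practical speed. Whether the factor $\log\log(1/\eta)$ can be removed from the exponent remains open.

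## A Miscellaneous Proofs

### A.1 Proof of Theorem 3.2

Apply Assumption 2.1 to the plan that flips time $t$, and sum over its transcripts. This gives $Q(X_{1:t}=h,\,Y^t=1)=P(X_{1:t}=h)\,\mu(h')$, so (1) is necessary.

Conversely, draw $(X,Y,Y^1,\dots,Y^T)$ from the given law. Fill in the table along $X$ so that it produces $(X,Y)$. Every remaining entry lies in exactly one subtree rooted at some $X_{1:t}'$. Fill that subtree with independent Bernoulli$(p(h))$ bits, conditioned on the natural outcome from its root being $Y^t$. By (1), given $X_{1:t}$ alone, this subtree has the unconditioned product law.

Fix $x$ and a possible value $(b,y)$ of $R^x$. If $b=x$, then $\{R^x=(b,y)\}=\{X=x,Y=y\}$, which has the required product probability. Otherwise let $t$ be the first index with $b_t\ne x_t$. The event then says that $X_{1:t}=b_{1:t}$ and prescribes the bits along $x$ in the subtree rooted at $x_{1:t}=b_{1:t}'$. Its probability is again the required product. □

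### A.2 Proof of Theorem 3.3

**Lemma A.1.** *Every model $Q$ has an equivalent model $Q^*$ such that $Q^*(D>k)=\min_{\pi\in\Pi_k}Q(Y^\pi=1)$ for all $k\ge0$.*

*Proof.* We induct on the depth of the table. At depth zero, $D$ is 0 or $\infty$ according to the outcome, and we take $Q^*=Q$.

Otherwise, condition on $R_\emptyset=a$. Replace the conditional law of each of the two subtables by the equivalent law given by induction. Let $D_0,D_1$ be their minimal flip counts. Draw one uniform variable $u$, and set each $D_i$ to its $u$-quantile. Then draw each subtable conditionally on its $D_i$. Every $R^x$ meets only one subtable, so the resulting model is equivalent to $Q$.

If $a\notin\mathcal E$, then $D=D_a$ and the plan has no choice at the root. If $a\in\mathcal E$, then $D=\min\{D_a,1+D_{1-a}\}$. The events $\{D_a>k\}$ and $\{D_{1-a}>k-1\}$ are nested, so
$$Q^*(D>k\mid a)=\min\{Q^*(D_a>k\mid a),\ Q^*(D_{1-a}>k-1\mid a)\}.$$
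By induction, these two terms are the optimal risks after keeping and after flipping $a$. For $k=0$, the second equals 1. Averaging over $a$ proves the lemma. □

The upper bound in Theorem 3.3 follows because $D>k$ implies $Y^\pi=1$ for every $\pi\in\Pi_k$. Lemma A.1 shows that it is attained.

For the lower bound, condition on $R_\emptyset=a$. Each subtable still satisfies Assumption 2.1 with the same $p$. Induction and the inequality $Q(A\cap B)\ge(Q(A)+Q(B)-1)_+$ give $Q(D>k)\ge w_k(\emptyset)$. Repeating the construction with quantiles $u$ and $1-u$ makes this inequality an equality at every node and for every $k$.

Under Assumption 2.1, either construction can use the same joint law of subtables for both values of $a$. This gives the independence claim. Finally, $\mathcal M(p)$ is convex, so all intermediate values occur. □

### A.3 Proof of Theorem 4.1

Write $\mathbb E_t=\mathbb E[\,\cdot\mid S_t]$. A *certificate* from a state $s$ is a bounded function $f$ of the terminal state such that $\mathbb E_tf\le z_t$ at $s$ and at all its descendants. Backward induction gives $\mathbb E_tf\le U_t$.

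A *$\delta$-solver* is a randomized algorithm with sampler access. Given $s$ and a terminal descendant $\omega$, it returns a number. The mean $f^s(\omega)$ of that number must be a certificate from $s$, with
$$\mathbb E[f^s\mid s]\ge U(s)-\delta.$$
It has *parameters* $(q,B)$, where $q,B\ge1$, if on every problem of horizon $n$ it costs at most $q(n+1)^2$ and its output lies in $[-B,B]$. When constructing solvers we take $s=S_0$, since any state is the root of a shorter problem. At horizon zero a solver returns $z_0$.

We will attach auxiliary random draws to the states. Draws made by time $t$ are always independent of the future states given $S_t$. Revealing them therefore preserves martingales, submartingales and optimal values.

**Lemma A.2** (Shortening the horizon). *Let $m\ge1$ be an integer and $\nu=m^2(m+1)$. Suppose that problems of horizon $\nu$ have a $\delta$-solver with cost $C$ and output in $[-B,B]$. Then there is a $(\delta+3/m)$-solver for all horizons, with parameters $(O(m(C+\nu)),\,B+1)$.*

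*Proof.* Call $\bar z_t=\lfloor mz_t\rfloor/m$ the *level* at time $t$. Let $r_t$ be the probability, given $S_t$, that this level is never visited again. At each $t\ge1$, simulate $m$ independent continuations. *Mark* $t$ if at least one of them never revisits the level. Time $n$ is always marked. A path has at most $m+1$ last visits, so the expected number of marks is at most $m\sum_t\mathbb Er_t\le m(m+1)$.

Let $\sigma_0=0$. Let $\sigma_i$ be the $i$th marked time, or $n$ if there are fewer than $i$ marks. Define a problem of horizon $\nu$ whose $i$th state is the marked history at $\sigma_i$. Its costs are $\bar z_{\sigma_i}$, except that its terminal cost is 0 if $\sigma_\nu<n$. By Markov's inequality, $\mathbb P(\sigma_\nu<n)\le1/m$. Its value is therefore at least $U_0-2/m$. One sampler call for it costs $O(mn^2)$.

Given $\omega$, draw the marks, run the given solver on the shortened problem, and subtract $1/m$. The cost, range and lower bound on the mean follow. It remains to check the certificate inequalities.

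Let $f\le1$ be the certificate of the shortened problem. Let $N_u$ be its conditional mean given the marked history at time $u$. We have $N_u\le\bar z_u$ at time 0 and at every marked time. For the first $\nu$ marks, this is the certificate property. At later marks, $N_u=f\le0$.

Fix $t\ge1$ and condition on $S_t$. Let $\tau$ be the first marked time $u\ge t$ with $\bar z_u=\bar z_t$. If there is none, set $\tau=n$ and call this a failure.

For $u\ge t$, let $A_u$ be the event that $\bar z_u=\bar z_t$ and that no marked time in $[t,u)$ has this level. On failure, some $A_u$ occurs with $u$ both unmarked and a last visit. Given the past, these two properties are independent. Since $mr(1-r)^m\le1-(1-r)^m$,
$$\mathbb P(\text{failure})\le\sum_u\mathbb E\big[1_{A_u}r_u(1-r_u)^m\big]\le\frac1m\sum_u\mathbb P(A_u,\ u\text{ is marked})\le\frac1m.$$
The last step holds because the events are disjoint. Optional stopping now gives $\mathbb E_tf=\mathbb E_tN_\tau\le z_t+1/m$. □

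**Lemma A.3** (Clipping). *Let $V$ be a submartingale, possibly involving auxiliary draws, with $V_0$ deterministic and $0\le\Delta_t:=U_t-V_t\le2\delta$, where $0<\delta<1$. Let $V=M+G$ be its Doob decomposition, with $G_0=0$. Put*
$$L=2\delta\log(1/\delta),\qquad c_t=\min\{z_t-M_t,\ L\}.$$
*Then $c_t\in[0,L]$, and $\mathbb Ec_\tau\ge\Delta_0-2\delta^2$ for every stopping time $\tau$.*

*Proof.* We have $z_t-M_t\ge\Delta_t+G_t\ge0$. Define
$$\kappa(x)=\big(1-e^{(x-L)/(2\delta)}\big)_+,\qquad K_t=\min\{G_t,L\}+\kappa(G_t)\Delta_t.$$
Since $\kappa\le1$ and $2\delta\kappa(x)\le(L-x)_+$, we have $K_t\le c_t$.

We claim that $K$ is a submartingale. Condition on the information at time $t$. Then $x=G_t$ and $a=G_{t+1}-G_t\ge0$ are known. If $x+a\ge L$, then $K_{t+1}=L\ge K_t$.

Suppose instead that $x+a<L$. Because $U$ is a submartingale and $\Delta\ge0$, the conditional mean of $\Delta_{t+1}$ is at least $(\Delta_t-a)_+$. So the conditional mean of $K_{t+1}$ is at least
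$$\psi(a)=x+a+\kappa(x+a)(\Delta_t-a)_+.$$
For $a<\Delta_t$,
$$\psi'(a)=\big(1-\kappa(x+a)\big)\Big(1-\frac{\Delta_t-a}{2\delta}\Big)\ge0,$$
and $\psi'(a)=1$ for $a>\Delta_t$. Hence $\psi(a)\ge\psi(0)=K_t$, which proves the claim.

Therefore $\mathbb Ec_\tau\ge K_0=(1-\delta)\Delta_0\ge\Delta_0-2\delta^2$. □

**Lemma A.4** (Squaring the error). *Suppose there is a $\delta$-solver with parameters $(q,B)$, where $\delta\le e^{-6}$. Then problems of horizon $n\ge1$ have a $3\delta^2\log(1/\delta)$-solver. Its cost is $(nB/\delta)^{O(1)}q^2$, and its output has absolute value at most $(2n+3)B$.*

*Proof.* **Step 1: a submartingale close to $U$.** For $b\le t$, put $N_{b,t}=\mathbb E_tf^{S_b}$. This is a martingale in $t$, and
$$|N_{b,t}|\le B,\qquad N_{b,t}\le U_t,\qquad N_{t,t}\ge U_t-\delta.$$
Draw independent thresholds $\vartheta_1,\dots,\vartheta_n$, uniform on $[0,\delta]$, revealing $\vartheta_t$ at time $t$. Set $b_0=0$ and
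$$b_t=\begin{cases}t&\text{if }N_{t,t}-N_{b_{t-1},t}>\vartheta_t,\\ b_{t-1}&\text{otherwise,}\end{cases}\qquad V_t=N_{b_t,t}.\tag{6}$$
Thus $V$ follows one certificate until a fresh one is sufficiently better. In both cases, $U_t-2\delta\le V_t\le U_t$.

Let $\phi(x)=x\,\mathbb P(\vartheta_1<x)$, which is nonnegative and 2-Lipschitz. The conditional drift of $V$ at time $t$ is $a_{b_t,t}$, where
$$a_{b,t}=\mathbb E_t\,\phi(N_{t+1,t+1}-N_{b,t+1})\in[0,2B].$$
So Lemma A.3 applies with $M_t=V_t-\sum_{u<t}a_{b_u,u}$, and $|M_t|\le(2n+1)B$. Let $L$ and $c_t$ be as in that lemma.

**Step 2: estimating the clipped costs.** On reaching $S_t$, estimate $N_{b,t}$ and, if $t<n$, $a_{b,t}$ for every $b\le t$, using fresh randomness. For $N_{b,t}$, average solver outputs over sampled continuations. For $a_{b,t}$, average $\phi$ of estimated differences over sampled successors. With $(B/\xi)^{O(1)}$ solver calls each, these estimates have mean absolute error at most $\xi$ at every state. They lie in $[-B,B]$ and $[0,2B]$, respectively.

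Use the estimates, with the same thresholds, to form $\hat b_t$ and $\hat M_t$. Let $\hat c_t$ be $z_t-\hat M_t$ clipped to $[0,L]$. Then $|\hat c_t-c_t|\le|\hat M_t-M_t|$.

Condition on the terminal state $\omega$. A first disagreement between $\hat b_t$ and $b_t$ requires $\vartheta_t$ to fall between the true and estimated differences in (6). So some disagreement occurs with probability at most $2n\xi/\delta$.

When there is no disagreement, $\max_t|\hat M_t-M_t|$ is at most the sum of the estimation errors at the pairs $(b_t,t)$. Given $\omega$, the $b_t$ are independent of the estimates. This sum therefore has mean at most $2(n+1)\xi$. Consequently,
$$\mathbb E\big[\max_t|\hat M_t-M_t|\ \big|\ \omega\big]\le2(n+1)\xi+\frac{4n(2n+1)B\xi}{\delta}\le\delta^2\tag{7}$$
for the choice $\xi=\delta^3/(16n^2B)$.

**Step 3: solving the residual problem.** Consider the stopping problem whose states record $S_t$ and all thresholds and estimates up to time $t$. Give it costs $\hat c_t/L$, and call its filtration $(\mathcal G_t)$.

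Given $\omega$, draw these auxiliary variables along $\omega$. Run the $\delta$-solver on the residual problem, from its realized initial state. Let $g$ be $L$ times the output. The new solver returns
$$F=\hat M_n+g-2\delta^2.$$
The solver's guarantee gives $\mathbb E[g\mid\mathcal G_t]\le\hat c_t$. Using (7) twice, together with the martingale property of $M$,
$$\mathbb E_tF\le\mathbb E_t[M_t+\hat c_t]-\delta^2\le\mathbb E_t[M_t+c_t]\le z_t.$$
So the mean of $F$ is a certificate.

By Lemma A.3 and (7),
$$\mathbb Eg\ge\inf_\tau\mathbb E\hat c_\tau-L\delta\ge\Delta_0-3\delta^2-L\delta.$$
Also $\mathbb E\hat M_n\ge V_0-\delta^2$. Therefore
$$\mathbb EF\ge U_0-6\delta^2-2\delta^2\log(1/\delta)\ge U_0-3\delta^2\log(1/\delta).$$

The range bound follows from $L\le1$. One sampler call for the residual problem costs $(nB/\delta)^{O(1)}q$, and the solver makes at most $q(n+1)^2$ calls. This gives the stated cost. □

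**Completing the proof.** We first build a solver of constant accuracy $\delta_0=e^{-10}$. The function
$$f=z_n-\sum_{t<n}(\mathbb E_tU_{t+1}-U_t)$$
satisfies $\mathbb E_tf=U_t-\sum_{u<t}(\mathbb E_uU_{u+1}-U_u)\le z_t$ and $\mathbb Ef=U_0$.

Run backward induction with each expectation replaced by an average over $J$ fresh successors. Each level adds at most $J^{-1/2}$ to the mean absolute error. This estimates $f(\omega)$ with mean absolute error at most $2n^2J^{-1/2}$. For constant $n$, choose a constant $J$ that makes the error at most $\delta_0/4$, and subtract $\delta_0/4$. The result is a $\delta_0/2$-solver. Lemma A.2 with $m=\lceil6/\delta_0\rceil$ turns it into a $\delta_0$-solver for all horizons, with constant parameters.

Now suppose we have a $\delta_j$-solver with parameters $(q_j,B_j)$. Take $m=\lceil3/\delta_j^2\rceil$. Apply Lemma A.4 at horizon $m^2(m+1)$, and then apply Lemma A.2. We obtain a solver of accuracy $\delta_{j+1}=4\delta_j^2\log(1/\delta_j)$. With $\ell_j=\log(1/\delta_j)$,
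$$
\begin{aligned}
\ell_{j+1}&=2\ell_j-\log(4\ell_j),\\
\log B_{j+1}&\le\log B_j+O(\ell_j),\\
\log q_{j+1}&\le2\log q_j+O(\ell_j+\log B_j).
\end{aligned}
$$
The first line gives $\ell_j\le10\cdot2^j$ and
$$\ell_j/2^j\ge10-\sum_{i\ge0}2^{-i-1}\log(40\cdot2^i)>5.$$
The other two lines then give $\log B_j=O(2^j)$ and $\log q_j=O((j+1)2^j)$.

Take the first $j$ with $\delta_j\le\eta/2$. Then $2^j=O(\log(1/\eta))$, so $B_j=(1/\eta)^{O(1)}$ and $q_j=(1/\eta)^{O(\log\log(1/\eta))}$. On a freshly sampled path, the solver's output has mean in $[U_0-\eta/2,\,U_0]$. By Hoeffding's inequality, averaging $O(B_j^2\eta^{-2}\log(2/\rho))$ independent outputs proves the theorem. □

### A.4 Proof of Theorem 4.2

**Estimators.** Let $\hat v_0(h)$ average $O(\gamma^{-2}\log(2T/\gamma))$ outcomes simulated from $h$. This satisfies (5).

For $j\ge1$, consider the natural process started at $h$, with the following costs:

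- The initial cost is 1.
- At a later path $g$, the cost is $v_{j-1}(g')$ if $g\in\mathcal E$, and 1 otherwise.
- A final step reveals $Y$ and has cost $Y$.

By (2), this stopping problem has value $v_j(h)$. Replace each $v_{j-1}(g')$ by a fresh estimate $\hat v_{j-1}(g')$, recorded in the state. By (5) and a union bound, the expected maximum change in cost along a path is at most $(2j-1)\gamma+\gamma$. The value changes by no more than this.

Apply Theorem 4.1 to the modified problem, with accuracy $\gamma$ and $\rho=\gamma/T$, and clip the result to $[0,1]$. This defines $\hat v_j$ and proves (5). Each increase of $j$ multiplies the cost by $T^2\log(2T)(1/\gamma)^{O(\log\log(1/\gamma))}$. Algorithm 1 uses at most $2T$ estimates, which gives the stated cost. The difference $\hat v_0(\emptyset)-\hat v_k(\emptyset)$ estimates $\alpha_k$ as claimed.

**Risk of the plan.** At a decision with budget $j$, keeping has value $v_j(h)$ and flipping has value $v_{j-1}(h')$. Define the loss of the decision as the chosen value minus the smaller of the two. Telescoping (2) shows that $Q(Y^\pi=1)-v_k(\emptyset)$ equals the expected total loss.

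Suppose both estimates are within $\beta$. If the algorithm keeps the value, then $v_{j-1}(h')>v_j(h)$ and the loss is zero. If it flips, the loss is at most $4\beta$, and there are at most $k$ flips.

At each time, the estimates fail with probability at most $2\gamma/T$, and the loss is then at most 1. The expected total loss is therefore at most $4k\beta+2\gamma\le14k^2\gamma\le\eta$. Inequality (4) completes the proof. □

### A.5 Proof of Proposition 4.3

Fix $\pi\in\Pi_k$. A transcript that realizes a path $h$ is determined by its set of flipped times. Relative to the natural probability of $h$, each flip multiplies its probability by at most $1/\varepsilon$. So $\pi$ realizes $h$ with probability at most $W\,P(X_{1:|h|}=h)$, where
$$W=\sum_{j\le k}\binom Tj\varepsilon^{-j}\le(1+T/\varepsilon)^k.$$

Couple the runs of $\pi$ under $p$ and $\hat p$ until their first disagreement. Their risks differ by at most
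$$W\sum_{t=0}^T\mathbb E_P\big|p(X_{1:t})-\hat p(X_{1:t})\big|\le W\sqrt{(T+1)\,\mathrm{KL}(P\|\hat P)/2}=:\zeta.$$
The inequality uses Pinsker's inequality, Cauchy–Schwarz and the chain rule for relative entropy.

This bound holds for every plan in $\Pi_k$. A plan within $\eta$ of optimal under $\hat p$ therefore has true risk at most $v_k(\emptyset)+\eta+2\zeta$. Inequality (4) gives the claim. □
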